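# Third-Order Gross–Witten–Wadia Transition in the XXZ Spin Chain for Δ < 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the imaginary-time return amplitude of a block of magnons in the XXZ chain, on a ring or on the infinite line, when the time and the block grow in proportion. At $\Delta=0$ this is the Gross–Witten–Wadia model or its discrete version. For every fixed anisotropy $\Delta<1$, where $\Delta=1$ is the isotropic ferromagnet, we find the exact region in which the free energy is that of two independent domain walls. Beyond it, the free energy is smaller by an amount lying between two constant multiples of the cube of the distance from criticality. In this sense the transition is of third order, as Pallister, Gangardt and Abanov conjectured for interacting chains. The bounds hold for the upper and lower limits of the free energy. We do not prove that these limits coincide beyond the transition, and we do not find the coefficient of the cube.

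## 1. Introduction

The Heisenberg chain is a standard setting for asking which properties of free fermions survive an interaction. Flip $N_f$ neighbouring spins of the ferromagnetic vacuum on a ring of $N$ sites, evolve for an imaginary time $t$, and project back on the initial state. The flipped spins, or magnons, move as vicious walkers. In the XX0 chain they are free fermions, and for $N=\infty$ the amplitude is the Gross–Witten–Wadia (GWW) matrix integral [1]. Its free energy has a third-order transition at $t=N_f$ [2, 3, 4], which Pérez-García and Tierz pointed out in the spin chain [5].

Saeedian and Zahabi [6] considered the finite ring. From the Tracy–Widom law of Baik and Liu [7] they obtained a phase diagram in which a region with a frozen block and an intact vacuum is bounded by the third-order lines $t=N_f$ and $t=N-N_f$. They suggested that this critical behaviour does not depend on the microscopic interaction. Pallister, Gangardt and Abanov [8] later described the GWW transition as the merger of two fluctuating regions, one growing from each end of the block. They conjectured that it stays third order in the presence of interactions.

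In the XXZ chain the Toeplitz determinant behind these results is lost, and the known asymptotic results concern a single domain wall. For $|\Delta|<1$, Stéphan [9] predicted its free energy and arctic curve, and Jordan and Abanov [10] solved its hydrodynamic equations. For the related six-vertex model, Bufetov [11] announced limit shapes, and Liao and Zhang [12] proved Airy fluctuations of the arctic curve for weights $a,b\le c$. The merger depends on the cost of pushing that curve inwards by a macroscopic distance. The corresponding lower-tail problem is listed as open in [12].

We prove the following for every fixed $\Delta<1$, including the isotropic and massive antiferromagnets. Let $t\to\infty$ with $\min(N_f,N-N_f)/t\to\mu>0$. There are explicit constants $\kappa$ and $\mu_c$ such that:

**(I)** if $\mu\ge\mu_c$, the logarithm of the amplitude, divided by $t^2$, tends to $2\kappa$;

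**(II)** if $\mu<\mu_c$, its upper and lower limits lie between $2\kappa-C(\mu_c-\mu)^3$ and $2\kappa-c(\mu_c-\mu)^3$, with $c,C>0$.

This proves the conjecture of [8] for the XXZ chain, in the form of matching cubic bounds. We know of no earlier proof for any $\Delta\ne0$.

The proof presses on a single wall with a macroscopic number of extra walkers. This develops the tangent method of Colomo and Sportiello [13], made rigorous at the ice point by Aggarwal [14]. One probe path, created by an extra row and column, is used in [12]. In place of stochastic monotonicity we use an exchange of walkers, inspired by Sheffield's cluster swapping [15]. The idea that a parabolic top path controls the depth of the paths beneath it comes from Aggarwal and Huang [16].

Section 2 sets up the walkers and states the tools. Section 3 states and proves the main results. Section 4 interprets them, and Section 5 lists what remains open. The tools are proved in four appendices.

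## 2. XXZ Heisenberg spin chain and interacting vicious walkers

Throughout, $\Delta<1$ is fixed. Constants $c,C,C_0,\dots$ are positive and depend only on $\Delta$. Error terms such as $O(t)$ and $o(t^2)$ may depend on the parameters held fixed as $t\to\infty$. We write $f\lesssim g$ if $f\le e^{o(t^2)}g+e^{-\omega t^2}$ for some $\omega=\omega(t)\to\infty$.

### 2.1. XXZ spin chain and its partition function

The Hamiltonian and the partition function are

$$
H=-\frac14\sum_k\Big(\sigma^x_k\sigma^x_{k+1}+\sigma^y_k\sigma^y_{k+1}+\Delta(\sigma^z_k\sigma^z_{k+1}-1)\Big),\qquad \mathscr Z=\langle B|e^{-tH}|B\rangle .
$$

The chain is a ring of $N$ sites, or $\mathbb Z$ if $N=\infty$. The state $B$ has $N_f$ consecutive spins down and all others up.

A *history* is a path of integer positions $X_1(s)>X_2(s)>\cdots$ with finitely many jumps, each moving one walker by $\pm1$. If the jumps occur at $s_1<\dots<s_p$, its weight is

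$$
2^{-p}\exp\Big(-\Delta\int q(X(s))\,ds\Big)\,ds_1\cdots ds_p ,
$$

where $q$ counts the finite clusters of adjacent walkers. Expanding in the hopping term shows that matrix elements of $e^{-TH}$ are total weights of histories. When one system of walkers lies above another, their weights multiply up to a factor $e^{O(t)}$.

Let $P_T(y,y')$ be the symmetric kernel of $e^{-TH}$ for $K$ walkers on $\mathbb Z$, and put $E(v)=\cosh v-\Delta>0$. Conjugated by $e^{v\sum y_i}$, the matrix $-H$ has row sums $qE(v)\le KE(v)$. Hence

$$
\sum_{y'}P_T(y,y')\,e^{v\sum_i(y'_i-y_i)}\le e^{KTE(v)}. \tag{1}
$$

A *wall history* is a history of infinitely many walkers on $[0,t]$ that starts and ends at $X_i=1-i$. Let $D$ be the total weight of wall histories and $\mathbb P$ the normalized weight. The numbers $\lambda_i=X_i+i-1$ form a Young diagram with $q$ corners. Thus $\mathbb P$ is invariant under transposition of the diagram and under time reversal.

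A wall history with $p$ jumps always has $q\le\sqrt p$, and it has $2q+1$ possible moves. Such histories therefore weigh at most $(2t\sqrt p)^pe^{|\Delta|t\sqrt p}/p!$ in total. For $K=O(t)$ walkers with a given start, the corresponding bound is $(Kt)^pe^{|\Delta|Kt}/p!$. In both cases the total weight is at most $e^{O(t^2)}$, and

$$
\text{histories with more than } t^2\log t \text{ jumps have weight } O(e^{-t^2\log t}). \tag{2}
$$

### 2.2. Exchange and confinement of walkers

Let $X$ be a wall history. Let $Y$ be either a second wall history, in which case $K=\infty$ and $I=[0,t]$, or a history of $K=O(t)$ walkers on an interval $I\subset[0,t]$, with prescribed end positions and $Y_1-Y_K=O(t)$.

Put $J=\lceil t^{2/3}\rceil$. For $1\le j\le J$, modify the walkers $i\le K$ during $I$ by

$$
\tilde X_i=Y_i+\varphi_j(X_i-Y_i),\qquad \tilde Y_i=X_i-\varphi_j(X_i-Y_i).
$$

We use three families of maps:

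- *Lowering:* $\varphi_j(d)=\min(d,j)$, so that $\tilde X_i=\min(X_i,Y_i+j)$.
- *Raising:* $\varphi_j(d)=\max(d,-j)$, so that $\tilde Y_i=\min(Y_i,X_i+j)$.
- *Averaging:* $\varphi_j(0)=0$, and the slope alternates between $0$ and $1$, switching on $j+J\mathbb Z$. Then $|\varphi_j(d)-d/2|\le J$.

The new positions are nondecreasing functions of $(X_i,Y_i)$ and commute with a common translation. Thus the modified walkers stay ordered among themselves.

**Lemma 1.** *Fix one family. Suppose that, for every $j$, a set $\mathcal A$ of pairs is mapped into a set $\mathcal B$ of pairs of histories, with positions at the ends of $I$ unchanged. Then $\operatorname{weight}(\mathcal A)\lesssim\operatorname{weight}(\mathcal B)$ for the product weight.*

**Lemma 2.** *There are constants $G_0\ge6$ and $C_0$ with the following property. Let $K=O(t)$, and let $\gamma_1,\dots,\gamma_K$ be continuous on $I\subset[0,t]$, each with at most three affine pieces, of slopes $\sinh v_i(s)$ with $|v_i|\le1$. Suppose $\gamma_i-\gamma_{i+1}\ge G(s)$, where $G_0\le G=O(1)$ and $G$ has Lipschitz constant $O(1/t)$. Then, for some end positions, the histories in the tubes $|Y_i-\gamma_i|\le G/3$ have weight at least*

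$$
\exp\Big(\sum_i\int_I\big[E(v_i)-v_i\sinh v_i-C_0G^{-2}\big]ds-O(t)\Big).
$$

Both lemmas are proved in Appendix A.

### 2.3. Vertex model for a wall with extra walkers

Set

$$
b(u)=\frac{\sin\delta u}{\sin\delta}\ \ (\Delta=-\cos\delta,\ 0<\delta<\pi),\qquad b(u)=\frac{\sinh\delta u}{\sinh\delta}\ \ (\Delta=-\cosh\delta,\ \delta>0),
$$

and $b(u)=u$, $\delta=0$ for $\Delta=-1$. With $a(u)=b(1-u)$ we have $a^2+b^2-1=2\Delta ab$. We relate $u\in(0,1)$ to $v\in\mathbb R$ by $e^v=a/b$, so that $E(v)=1/(2ab)$.

Draw six-vertex configurations as up-right paths. A vertex with parameter $u$ has weight $1$ if it is empty or full, $e^{-v}$ if one path goes straight, and $1/a$ if one path turns. Take $K$ rows with parameters $v_1,\dots,v_K\ge0$. Let $\Psi(y)$ be their partition function when a path enters each row from the left and the paths leave at the top in columns $y_1>\dots>y_K\ge1$. Translating $y$ by one site multiplies $\Psi$ by $e^{-\sum v_i}$, and this rule extends $\Psi$ to all positions in $\mathbb Z$.

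This positive function is the Bethe wave function with imaginary momenta $\mathrm i v_1,\dots,\mathrm i v_K$ [17, 18]. On the infinite line it satisfies

$$
\sum_{y'}P_T(y,y')\Psi(y')=e^{T\sum_iE(v_i)}\Psi(y), \tag{3}
$$

with coinciding parameters covered by continuity.

**Lemma 3.**

*(a) If $y_i-y_{i+1}\ge G\ge2$ and $v_i\le1/G$ for all $i$, then $\log\Psi(y)\ge-\sum v_iy_i+\binom K2\log G-CK^2$.*

*(b) If all $v_i=0$ and $y$ lies in an interval of at most $GK$ sites, then $\log\Psi(y)\le\binom K2\log G+CK^2$.*

*(c) If all $v_i=v>0$, then $\sum_{y_K>h}\Psi(y)\le C(v)^{K^2}e^{-vKh}$ for every real $h$.*

Now place $K$ extra walkers above a wall history. Sum over their initial and final positions $y,y'$ with the factor $\Psi(y)\Psi(y')$, and call the total weight $\mathcal N$.

Put $\theta(u)=\sin(\pi u)/\pi$ for $\Delta\ge-1$. For $\Delta<-1$ put $\theta(u)=\vartheta_1(\pi u)/(\pi\vartheta_1'(0))$, where the Jacobi theta function has nome $e^{-\pi^2/\delta}$. Define

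$$
\Lambda(u)=\log\frac{b(u)}{\theta(u)},\qquad \kappa=\frac{\Lambda''(0)}{8b'(0)^2},\qquad A(v)=E(v)-\frac{\Lambda'(u)}{b'(0)} .
$$

The function $\Lambda$ is even and analytic on $(-1,1)$.

**Proposition 4.** *For $v_1,\dots,v_K>0$, with an error at most $C(1+t+K)$,*

$$
\log\mathcal N=\kappa t^2+t\sum_i\big(E(v_i)-A(v_i)\big)+\sum_{i,j}\big(\Lambda(u_i+u_j)-\Lambda(u_i-u_j)\big). \tag{4}
$$

*In particular, $\log D=\kappa t^2+O(t)$.*

**Lemma 5.** *As $v\to0$, $A(v)=\mu_cv+\nu v^3+O(v^5)$ with $\mu_c>0$ and $\nu>0$. For $\Delta=-\cos\delta$, including the limit $\delta=0$,*

$$
\kappa=\frac{\sin^2\delta}{24}\Big(\frac{\pi^2}{\delta^2}-1\Big),\qquad \mu_c=\frac{\pi^2}{\delta^2}\sin^2\frac\delta2-1. \tag{5}
$$

*For $\Delta=-\cosh\delta$,*

$$
\kappa=\frac{\sinh^2\delta}{4}\Big(\frac1\delta+\sum_{l\ge1}\frac1{\sinh^2l\delta}\Big),\qquad
\mu_c=2\sinh^2\frac\delta2\,\Big(\frac1\delta+\sum_{l\ge0}\frac1{\sinh^2(l+\frac12)\delta}\Big)-1. \tag{6}
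$$

These three statements are proved in Appendices B, C and D. The constants (5) agree with the free energy and the half-width of a single wall predicted in [9, 10].

## 3. New results for free energy and phase structure of XXZ model

**Theorem 1.** *Fix $\Delta<1$ and let $m=\min(N_f,N-N_f)$, where $N=\infty$ is allowed. Suppose $t\to\infty$ and $m/t\to\mu\in(0,\infty)$. Then*

$$
2\kappa-C(\mu_c-\mu)_+^3\le\liminf\frac{\log\mathscr Z}{t^2}\le\limsup\frac{\log\mathscr Z}{t^2}\le2\kappa-c(\mu_c-\mu)_+^3 .
$$

We deduce this from an estimate for one wall. Introduce the rescaled time and positions

$$
r=\frac st-\frac12,\qquad x_i(r)=\frac{X_i(s)}t-\frac{\mu_c}2,
$$

and write $\Pi(g)=\mathbb P\big(x_1(r)\le g(r)\text{ for all }|r|\le\frac12\big)$.

**Theorem 2.** *Fix $\Delta<1$. For all sufficiently small fixed $\varepsilon>0$,*

$$
e^{-C\varepsilon^3t^2}\lesssim\Pi(-\varepsilon)\lesssim e^{-c\varepsilon^3t^2}.
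$$

We will often use Lemma 1 with the lowering maps and two wall histories. If an event $\mathcal E$ is preserved when the diagrams are made smaller, it gives, for every $\eta>0$,

$$
\mathbb P(\mathcal E)\,\Pi(g)\lesssim\mathbb P\big(\mathcal E\cap\{x_1\le g+\eta\}\big). \tag{7}
$$

*Proof of Theorem 1 from Theorem 2.* Flipping all spins if necessary, assume $N_f=m$. Put $\varepsilon=(\mu_c-\mu)/2$. We claim that, for every $\eta>0$,

$$
\Pi(-\varepsilon-\eta)^4\lesssim\mathscr Z/D^2\lesssim\Pi(-\varepsilon+\eta)^2. \tag{8}
$$

For the lower bound, attach a wall history to each end of the block. If both diagrams stay in a square of side $\lfloor m/2\rfloor$, they involve disjoint sets of sites and define a history of the chain. By (7) and transposition, each diagram does so with probability $\gtrsim\Pi(-\varepsilon-\eta)^2$.

For the upper bound, lift the ring to the configurations $X_1>\dots>X_m>X_1-N$. The lifted Hamiltonian is symmetric and commutes with the relabelling $(X_1,\dots,X_m)\mapsto(X_m+N,X_1,\dots,X_{m-1})$. We have $\mathscr Z=\sum_{w\in\mathbb Z}\mathscr Z_w$, where $\mathscr Z_w$ is the matrix element from the block to its $w$-th relabelling. By Cauchy–Schwarz, $\mathscr Z_w\le\mathscr Z_0$. Winding $w$ needs at least $|w|$ jumps, so (2) gives $\mathscr Z\lesssim\mathscr Z_0$. Up to $e^{O(t)}$, the term $\mathscr Z_0$ is at most the amplitude on the infinite line.

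On the line, the up spins on the two sides of the block form wall histories $X$ and $Y$, one of them reflected. Their only constraint is $X_1+Y_1\le m$. The averaging maps send such a pair to one with $\tilde X_1,\tilde Y_1\le m/2+J$. Lemma 1 now gives (8).

If $\varepsilon$ is small or nonpositive, apply Theorem 2 and Proposition 4 to (8) and let $\eta\to0$. The remaining values of $\varepsilon$ are bounded and bounded away from zero. For them the upper bound follows from the monotonicity of $\Pi$, and the lower bound from $\mathscr Z\ge e^{-|\Delta|t}$. ∎

The rest of this section proves Theorem 2.

### 3.1. A parabolic bound for one wall

**Proposition 6.** *There is a constant $\alpha\in(0,1]$ such that $\Pi(\eta-\alpha r^2)\gtrsim1$ for every $\eta>0$.*

*Proof.* Fix $v>0$ and take $K=\lceil\sqrt t\rceil$ extra walkers, all with parameter $v$. Put

$$
h(s)=t\Big(\frac{A(v)}{2v}-\frac{\cosh v-1}{v}|r|+\eta\Big).
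$$

Cutting at time $t/2$ writes $\mathcal N=\|\chi\|_2^2$, where $\chi$ is the weight of half-histories as a function of their final configuration. Let $\chi'$ be the part in which the lowest extra walker exceeds $h$ at some time.

Dropping the constraint between the wall and the extra walkers gives $\|\chi'\|_2\le e^{O(t)}\sqrt D\,W'$. Here $W'$ is the total weight of histories of $K$ walkers on $[0,t/2]$, with initial factor $\Psi$, in which $Y_K>h$ at some time.

Since $h$ increases on this interval, that inequality first holds at time $0$ or at a jump. By (3), the weight of being at $y$ at time $s$ is $e^{sKE(v)}\Psi(y)$. By the derivative of (3) at $T=0$, the weight per unit time of jumping into $y$ is at most $O(K)$ times this. Lemma 3(c) and (1) therefore give

$$
\log W'\le K\sup_{s\le t/2}\Big[sE(v)+\Big(\frac t2-s\Big)E(0)-vh(s)\Big]+O(t)
=\frac{Kt}2\big(E(v)-A(v)-2v\eta\big)+O(t).
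$$

Comparison with (4) shows that $\|\chi'\|_2/\|\chi\|_2\to0$.

Thus at least half of $\mathcal N$ comes from histories whose wall stays below $h$. By (3) and Lemma 3(c), these weigh at most $e^{tKE(v)+O(t)}D\,\mathbb P(X_1\le h)$. It follows that $\mathbb P(X_1\le h)\ge e^{-O(t^{3/2})}$. For small $v$, Lemma 5 then gives

$$
\Pi\big(\eta+\nu v^2-v|r|/2\big)\gtrsim1 .
$$

By (7), we may impose finitely many such bounds together, with an arbitrarily small increase of $\eta$. For small $\alpha$, the choice $v=4\alpha|r|$ gives $\nu v^2-v|r|/2\le-\alpha r^2$. A fine finite set of values of $v$ completes the proof. ∎

### 3.2. Upper bound on the free energy

Each extra walker gains weight if the wall beneath it has been lowered. Since their total weight is known from (4), a lowered wall must be unlikely.

**Proposition 7.** *There is a constant $C_1$ such that, for all small $v>0$, all $\ell\in(0,\frac12]$ and all $\varepsilon,\eta\ge0$,*

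$$
\Pi\big(\eta-\varepsilon-3v(|r|-\ell)_+\big)\lesssim\exp\Big(-\frac{t^2}{4C_1}\Big[\frac\nu2v^3+2\varepsilon v-4\eta v-C_1\ell v^2\Big]_+^2\Big). \tag{9}
$$

*Proof.* Write $\Pi$ for the left side, and assume $\Pi>0$. Fix $k>0$, and take $K=\lfloor kt\rfloor$ extra walkers with $v_i=v(1+i/K)$. Confine them to tubes around

$$
\gamma_i(s)=t\Big(\frac{\mu_c}2+\eta-\varepsilon-(|r|-\ell)_+\sinh v_i\Big)+\frac{K-i}v+\sqrt t .
$$

Lemma 2 applies with

$$
G(s)=\frac1v+\frac vk(|r|-\ell)_+,\qquad\int_0^tG^{-2}ds\le2t(\ell v^2+k).
$$

Since $\sinh2v\le3v$, the tubes lie above every wall history counted by $\Pi$.

Bound the two factors $\Psi$ by Lemma 3(a), with spacing $1/(3v)$. The terms $t(1-2\ell)v_i\sinh v_i$ from these factors cancel those from Lemma 2. We obtain

$$
\log\frac{\mathcal N}{D}\ge\log\Pi+t\sum_i\big[E(v_i)-(\mu_c+2\eta-2\varepsilon)v_i-C\ell v^2\big]+K^2\log\frac1v-CK^2-o(t^2).
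$$

On the other hand, $1-u_i-u_j$ is of order $v$. The double sum in (4) is therefore at most $K^2\log(1/v)+CK^2$, and the two logarithmic terms cancel. Since $A(v_i)-\mu_cv_i\ge\nu v^3/2$,

$$
t^{-2}\log\Pi\le-k\Big[\frac\nu2v^3+2\varepsilon v-4\eta v-C_1\ell v^2\Big]+C_1k^2+o(1).
$$

Optimizing over $k$ proves (9). ∎

*Proof of the upper bound in Theorem 2.* Put $\ell=\sqrt{2\varepsilon/\alpha}$ and $v=\ell\min\big(2\alpha/3,\ \alpha/(2C_1)\big)$. Then

$$
\min(-\varepsilon,\ \varepsilon-\alpha r^2)\le-\varepsilon-3v(|r|-\ell)_+ .
$$

By (7) and Proposition 6, $\Pi(-\varepsilon)\lesssim\Pi\big(-\varepsilon-3v(|r|-\ell)_+\big)$. With $\eta=0$, the bracket in (9) is at least $\varepsilon v\ge c\varepsilon^{3/2}$. ∎

### 3.3. Lower bound on the free energy

We first bound the cost of lowering the top $K$ walkers when the $K$-th is already low.

**Lemma 8.** *Let $\Gamma(r)$ be affine with slope at most $1$ in modulus, and let $I\subset[-\frac12,\frac12]$ be a closed interval. Let $K=\lfloor kt\rfloor$ and $d\ge G_0k>0$. Let $\mathcal E$ be the event that $x_K\le\Gamma$ on $I$ and $x_1\le\Gamma$ outside the interior of $I$. Then*

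$$
\Pi(\Gamma+2d)\gtrsim\mathbb P(\mathcal E)\exp\big(-C_0|I|k^3d^{-2}t^2\big).
$$

*Proof.* Write the slope as $\sinh v$ and put $G=d/k$. During $I$, let $Y$ stay in the tubes around $\gamma_i=t(\mu_c/2+\Gamma)+(K+1-i)G$. Apply the lowering maps to $X\in\mathcal E$ and $Y$.

End positions are unchanged, because $Y_i>X_i$ there. Also $Y_K>X_{K+1}$ throughout $I$, so $\tilde X$ is a wall history. It satisfies $\tilde x_1\le\Gamma+2d$.

By (1), all possible $\tilde Y$ together weigh at most $\exp\big(K|I|t(E(v)-v\sinh v)+O(t)\big)$. Lemma 2 bounds the weight of $Y$ from below by the same expression times $e^{-C_0K|I|t/G^2}$. Lemma 1 gives the claim. ∎

*Proof of the lower bound in Theorem 2.* We choose a large constant $R\ge2$ in Step 1, then a small constant $\zeta\le\alpha/32$ in Step 2. The parameter $\ell>0$ is sufficiently small in terms of both. Put

$$
K=\lfloor\ell^3t\rfloor,\qquad L=3R\ell/\alpha,\qquad \mathcal G=\{x_1\le\zeta\ell^2-\alpha r^2\text{ for all }r\}.
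$$

By Proposition 6, $\mathbb P(\mathcal G)=e^{-o(t^2)}$. We show that, on most of $\mathcal G$, the $K$-th walker stays below $-\zeta\ell^2$ near $r=0$.

*Step 1: the $K$-th walker is not too low on either side.* Let $\Gamma(r)=3R\ell(r+\ell)-2\ell^2$ and $I=[-L,-\ell/2]$. On $\mathcal G$ we have $x_1\le\Gamma$ outside the interior of $I$. Indeed, $\Gamma\ge\ell^2$ for $r\ge-\ell/2$, and $\alpha r^2\ge3R\ell|r|$ for $r\le-L$.

Let $\mathcal S=\mathcal G\cap\{x_K\le\Gamma\text{ on }I\}$. Lemma 8 with $d=\ell^2$ gives

$$
\mathbb P(\mathcal S)\lesssim\Pi\big(3R\ell(r+\ell)\big)\,e^{3C_0R\ell^6t^2/\alpha}.
$$

Time reversal, (7) and Proposition 6 give

$$
\Pi\big(3R\ell(r+\ell)\big)^2\lesssim\Pi\big(\ell^2-3R\ell(|r|-\ell)_+\big).
$$

Apply (9) with $v=R\ell$, $\eta=\ell^2$ and $\varepsilon=0$. Its bracket is $\ell^3(\nu R^3/2-4R-C_1R^2)$. Because $\nu>0$, we can fix $R$ so large that $\mathbb P(\mathcal S)\lesssim e^{-\ell^6t^2}$.

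The same bound holds for the time reversal of $\mathcal S$. Put $Q=9R^2/\alpha$. Outside these two events, every history in $\mathcal G$ has times $r_\pm$ with

$$
\ell/2\le\pm r_\pm\le L,\qquad x_K(r_\pm)\ge-Q\ell^2. \tag{10}
$$

*Step 2: the top $K$ walkers cannot be squeezed in between.* Fix $r_\pm$ in these ranges and $|r_0|\le\ell/4$. Let $\mathcal T$ be the event that $\mathcal G$ and (10) hold and that $x_K(r_0)\ge-\zeta\ell^2$.

Let $\gamma(r)$ equal $-(Q+2)\ell^2$ at $r_\pm$ and $2\ell^2$ at $r_0$, with affine interpolation. Its slopes are at most $C\ell$ in modulus. On $[r_-,r_+]$, let $Y$ stay in the tubes around

$$
\gamma_i=t(\mu_c/2+\gamma)+(K-i)/\ell,\qquad G=1/\ell.
$$

The duration is $T=t(r_+-r_-)\le C\ell t$. By Lemma 2, these histories have weight $\gtrsim e^{KTE(0)-CK^2}$, where $C$ does not depend on $\zeta$ or $\ell$.

Apply the raising maps to $X\in\mathcal T$ and $Y$. By (10), $Y_i<X_i$ at the two ends, so end positions are unchanged and $\tilde X$ is a wall history. At time $r_0$ we have $\tilde Y_i=X_i+j$. Hence all of $\tilde Y$ then lies in a fixed interval of at most $3\zeta K/\ell$ sites.

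Let $y$ be the start of $Y$, whose gaps are at least $1/(3\ell)$. Let $y'$ be any configuration in that interval. Use (3) with all $v_i=0$, followed by Lemma 3(a) and (b). For every $T'$,

$$
P_{T'}(y,y')\le e^{KT'E(0)}\frac{\Psi(y')}{\Psi(y)}\le e^{KT'E(0)+CK^2}\zeta^{K(K-1)/2}.
$$

There are $e^{O(t)}$ choices of $y'$, and (1) bounds the weight after $r_0$. Lemma 1 gives

$$
\mathbb P(\mathcal T)\lesssim e^{CK^2}\zeta^{K^2/2}.
$$

Fix $\zeta$ so that the right side is at most $e^{-K^2}$. The estimate is uniform in the three times, and remains valid if they are moved by $o(1)$.

*Step 3: all times at once.* Let $h=e^{-t}\mathbb P(\mathcal G)$. Condition on the sequence of configurations of a history with $p\le t^2\log t$ jumps. If one holding time is shorter than $h$, another is at least $t/(p+1)$.

Given all holding times except these two, the first has density proportional to $e^{\beta s}$ on an interval of length at least $t/(p+1)$, with $|\beta|\le|\Delta|\sqrt p$. This density is at most $|\beta|+(p+1)/t$. Summing over pairs, the probability of a holding time shorter than $h$ is at most $t^6h=o(\mathbb P(\mathcal G))$. Histories with more jumps are negligible by (2).

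For all other histories, the three times can be moved onto the grid $s\in h\mathbb Z$ without changing the configurations there. The grid has $e^{o(t^2)}$ triples, so we may sum the bound of Step 2 over them.

Consequently, with probability $(1-o(1))\mathbb P(\mathcal G)$, the event $\mathcal G$ holds and $x_K\le-\zeta\ell^2$ for all $|r|\le\ell/4$. For $|r|\ge\ell/4$, the event $\mathcal G$ gives $x_1\le-\zeta\ell^2$, because $\zeta\le\alpha/32$. Lemma 8 with $\Gamma=-\zeta\ell^2$ and $d=\zeta\ell^2/4$ now yields

$$
\Pi(-\zeta\ell^2/2)\gtrsim\exp(-8C_0\zeta^{-2}\ell^6t^2).
$$

Setting $\varepsilon=\zeta\ell^2/2$ finishes the proof. ∎

## 4. Interpretation of XXZ phase structure

We use the variables of [6]: $\tau=t/N_f$, $n^{-1}=N/N_f$ and $\mathscr F=N_f^{-2}\log\mathscr Z$.

### 4.1. Infinite XXZ spin chain

The transition occurs at $\tau_c=1/\mu_c$. For $\tau\le\tau_c$ the free energy converges to $2\kappa\tau^2$. Just above $\tau_c$, every subsequential limit is smaller by an amount of order $(\tau-\tau_c)^3$. Such a limit has a Taylor expansion of second order at $\tau_c$, but none of third order.

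| $\Delta$ | $1/2$ | $0$ | $-1/2$ | $-1$ |
|---|---|---|---|---|
| $\tau_c$ | $16/11$ | $1$ | $4/5$ | $4/(\pi^2-4)$ |
| $2\kappa$ | $5/64$ | $1/4$ | $1/2$ | $\pi^2/12$ |

The column $\Delta=0$ is the GWW result. The restriction $\Delta<1$ is necessary. For $\Delta\ge1$ we have $H\ge0$ and $e^{-\Delta t}\le\mathscr Z\le1$, so the limiting free energy vanishes identically.

The scales in the proof explain the exponent. When the two walls overlap by $\varepsilon t$, about $K=\varepsilon^{3/2}t$ walkers must move aside for a time $\varepsilon^{1/2}t$, at a cost of order $K^2$. These walkers are dilute, so the interaction does not change the order of the cost. It does change how far the walls spread, and hence $\tau_c$.

### 4.2. Finite XXZ spin chain

On the ring, $\mathscr F\to2\kappa\tau^2$ exactly when

$$
\mu_c\tau\le1\qquad\text{and}\qquad n^{-1}\ge1+\mu_c\tau .
$$

This is the interacting form of region II of [6]. On the first boundary the walls meet through the block, and on the second they meet through the vacuum. Both boundaries are third order in the sense above, and reversing all spins exchanges them.

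A block at one end of an open chain is a single wall whose diagram is confined to an $N_f\times(N-N_f)$ rectangle. By Theorem 2 and (7), Theorem 1 holds there with $\kappa$ and $\mu_c/2$ in place of $2\kappa$ and $\mu_c$.

## 5. Discussions and future studies

For every $\Delta<1$, we have located the first merger and determined its order. Several questions remain.

We have not shown that the free energy converges for $\mu<\mu_c$, or found the coefficient of the cube. Rescaling the free-fermion answer suggests the deficit $(\mu_c-\mu)^3/(36\nu)$ in $t^{-2}\log\mathscr Z$ for a single merger, with a Tracy–Widom crossover in a window of width $t^{1/3}$. Both statements are conjectures.

On a ring away from half filling, we expect a second merger at a later time. Its location depends on the shape after the first merger, which our argument does not determine.

Lemmas 1 and 2 do not use integrability. An extension to non-integrable chains would need replacements for the positive eigenfunctions $\Psi$, for (4), and for the inequality $\nu>0$.

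## Appendix A. Dynamics of interacting vicious walkers

*Proof of Lemma 1.* By (2), discard pairs in which either history has more than $p=t^2\log t$ jumps. Simultaneous jumps have weight zero. Put $d_i=X_i-Y_i$. Call an integer a *corner* of $\varphi_j$ if the increments on its two sides differ. Each integer is a corner for at most one $j$.

Let $R_j$ count the jumps at which some $d_i$ leaves a corner of $\varphi_j$. Let $S_j$ be the time integral of the number of indices $J\le i<K$ for which a corner lies strictly between $d_i$ and $d_{i+1}$. Then $\sum_jR_j\le2p$. Also

$$
|d_i-d_{i+1}|\le(X_i-X_{i+1}-1)+(Y_i-Y_{i+1}-1),
$$

and a diagram with at most $p$ boxes has $\lambda_J\le p/J$. Summing over $i\ge J$ gives $\sum_jS_j=O(tp/J+t^2)$. Thus every pair has an index $j$ with $R_j+S_j\le U=O(t^{5/3}\log t)$. Partition $\mathcal A$ according to the least such index.

The map preserves jump times, and turns each jump into a jump of exactly one new walker. If no corner lies strictly between $d_i$ and $d_{i+1}$, the two corresponding gaps are kept or swapped. Hence the weight density changes by at most $e^{O(U+Jt)}$.

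Finally, reconstruct a preimage in chronological order. The image determines the index and direction of each jump. It also determines whether $X_i$ or $Y_i$ moved, unless $d_i$ was at a corner. So an image has at most $2^U$ preimages with $R_j\le U$. The total loss is $J2^Ue^{O(U+Jt)}=e^{o(t^2)}$. ∎

*Proof of Lemma 2.* Walkers in different tubes are at distance at least $2$, so the weight factorizes. Compare one walker with the random walk of jump rates $e^{\pm v(s)}/2$. The density of its weight with respect to that law is $\exp\big(\int E(v)\,ds-\int v\,dY\big)$. In the tube, $\int v\,dY=\int v\sinh v\,ds+O(1)$.

Under this law, $Y-\gamma$ has independent centred increments, unit jumps and variance rate in $[1,2]$. The invariance principle gives $G_0$ and $p_0>0$ with the following property for all $G\ge G_0$. Started within $G/6$ of $\gamma$, with probability at least $p_0$ the walk stays within $G/4$ for a time $G^2$ and ends within $G/8$.

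Our function $G$ changes by $O(1/t)$ during such a step, so the steps can be concatenated. At most $1+2\int G^{-2}ds$ are needed. Fixing the best end positions costs a further factor $e^{O(t)}$. ∎

## Appendix B. Bounds for Bethe wave functions

*Proof of Lemma 3.* A vertex configuration is determined by the interlacing sets of $l$ columns occupied above row $l$, for $l=1,\dots,K$. It has at most $K^2$ turns.

(a) By translation, assume $y_K$ is large, and put $g=\lfloor G/2\rfloor$. For $i\le l<K$, choose the $i$-th column above row $l$ freely in

$$
y_i-(K-l)g+\{0,\dots,g-1\}.
$$

All $g^{K(K-1)/2}$ choices interlace strictly. In row $l$, the new path crosses at most $y_l$ vertices, and each older path moves fewer than $G$ columns. Each configuration therefore weighs at least $e^{-\sum v_ly_l-CK^2}$.

(b) Straight vertices have weight $1$, and by interlacing all occupied columns lie in the given interval. The number of configurations is at most $\prod_{l<K}(eGK/l)^l\le G^{K(K-1)/2}e^{CK^2}$.

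(c) A path moving $d$ columns in one row contributes at most $C(v)e^{-vd}$. Summing over the $K(K+1)/2$ displacements proves the case $h=0$. Translation gives the general case. ∎

## Appendix C. Determinant representation of the wall amplitude

*Proof of Proposition 4.* Consider a square in which paths enter every row from the left and leave every column at the top. Give vertex $(i,j)$ the parameter $\xi_i+\xi_j$, with all $\xi_i\in(0,\frac12)$. In our normalization, the Izergin–Korepin formula [17, 19] for a square of side $n$ is

$$
Z_\square=b'(0)^{-n}\frac{\prod_{i,j}b(\xi_i+\xi_j)}{\prod_{i<j}b(\xi_i-\xi_j)^2}\det\phi(\xi_i+\xi_j),\qquad\phi=\frac{b'(0)}{ab}.
$$

It does not depend on the order of the rows or of the columns.

*Comparison with a Cauchy determinant.* We use Zinn-Justin's Laplace representation [20]. A related comparison with a solvable weight is made in [12]. We have $\phi(u)=\int e^{-up}w(p)\,dp$, where

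$$
w(p)=\frac{1-e^{-(\pi/\delta-1)p}}{1-e^{-\pi p/\delta}}\quad(|\Delta|<1),\qquad w(p)=\min(1,e^p)\quad(\Delta\le-1).
$$

For $\Delta<-1$, the integral means $2\delta$ times the sum over $p\in2\delta\mathbb Z$.

Replace $w$ by $w_0=1/(1+e^{-p})$. Its transform $\phi_0$ is $1/\theta(u)$ for $\Delta\ge-1$, and $\vartheta_4(\pi u)/(\vartheta_4(0)\theta(u))$ for $\Delta<-1$. With $S=2\sum\xi_i$, the Cauchy and Frobenius [21] identities give

$$
\det\phi_0(\xi_i+\xi_j)=\frac{\vartheta_4(\pi S)}{\vartheta_4(0)}\frac{\prod_{i<j}\theta(\xi_i-\xi_j)^2}{\prod_{i,j}\theta(\xi_i+\xi_j)} .
$$

The first factor is absent for $\Delta\ge-1$, and otherwise lies between positive constants.

For distinct $\xi_i$, both determinants are Gram determinants of the functions $e^{-\xi_ip}$. Let $F_1,\dots,F_n$ be an orthonormal basis of their span in $L^2(w_0)$. Put $\rho=\sum F_i^2$ and $V=w/w_0-1$. Since $1+V\ge c$ and $|V|\le Ce^{-c|p|}$,

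$$
\Big|\log\frac{\det\phi}{\det\phi_0}\Big|=\Big|\log\det\Big(\mathbf 1+\int F_iF_jVw_0\Big)\Big|\le C\int e^{-c|p|}\rho\,w_0 .
$$

In the discrete case each atom of $\rho w_0\,dp$ has mass at most $1$, so this is bounded by a constant.

In the continuous case, differentiation acts on the span with trace $-S/2$. Integration by parts gives $\int\rho\,w_0'=S$, and hence $\int_{p\le0}\rho\,w_0\le2S$. The same trace computation in $L^2(p,\infty)$ gives $F(p)^2\le S\int_p^\infty F^2$ for every $F$ in the span. Thus $\rho(p)\le2S$ for $p\ge0$. In all cases,

$$
\Big|\log Z_\square-\sum_{i,j}\big(\Lambda(\xi_i+\xi_j)-\Lambda(\xi_i-\xi_j)\big)\Big|\le C(1+S). \tag{11}
$$

The constant does not depend on $n$. By continuity, the $\xi_i$ may coincide.

*Hamiltonian limit.* We extend the limit used in [9] for $K=0$. Fix $t$ and $K$. Give the bottom $K$ rows and the rightmost $K$ columns the parameters $u_1,\dots,u_K$. Give the other $M$ rows and columns the parameter $t/(4Mb'(0))$. As $M\to\infty$, the sum in (11) tends to the right side of (4), while $S\le C(t+K)$.

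Read the $M\times M$ block along its diagonal. Its vertices with column minus row equal to $x$ are $M-|x|$ successive gates on the bond $(x,x+1)$. A straight vertex is a jump, of weight $t/(2M)+O(M^{-2})$. A turn leaves an antiparallel pair in place, with weight $1-\Delta t/(2M)+O(M^{-2})$. If the $K\times K$ corner is empty, the extra rows and columns supply $\Psi(y)\Psi(y')$. For fixed $y,y'$ and a fixed number of jumps, the resulting Riemann sums converge to $e^{-\Delta t/2}$ times the corresponding part of $\mathcal N$.

A configuration of the block with $j$ jumps has at most $m_j=C(1+K+\sqrt j)$ antiparallel bonds at any time. For a fixed start, such configurations weigh at most $(Ctm_j)^je^{Ctm_j}/j!$, uniformly in large $M$. This bound is summable in $j$, and $\Psi$ is bounded and summable on $y_K\ge1$. Dominated convergence therefore applies.

If the corner is not empty, the extra rows contain $M-O(1)$ straight vertices, each of weight at most $e^{-\min v_i}$. The extra rows and columns have only polynomially many configurations, so this contribution tends to zero. Hence $Z_\square\to e^{-\Delta t/2}\mathcal N$, and (11) proves (4). ∎

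## Appendix D. The critical constants

*Proof of Lemma 5.* We have $b'(0)A=\frac{d}{du}\log\big(\theta/\sqrt{ab}\big)$. Both $\theta$ and $ab$ are invariant under $u\mapsto1-u$, so $A$ is odd in $v$. Since $dv/du=-b'(0)/(ab)$ and $-(\log b)''=b'(0)^2/b^2$,

$$
A'(v)=P(u)\frac{ab}{b'(0)^2}-\cosh v,\qquad P=-(\log\theta)''. \tag{12}
$$

Put $u=\frac12-z$. It suffices to show that the constant term and the coefficient of $z^2$ in (12) are positive. For $|\Delta|<1$, (12) is the tangent intercept of [10], whose convexity is also shown there.

For $|\Delta|<1$, we have $P=\pi^2/\cos^2\pi z$ and

$$
\frac{ab}{b'(0)^2}=\frac{\sin^2(\delta/2)-\sin^2\delta z}{\delta^2},\qquad v=2\delta z\cot\frac\delta2+O(z^3).
$$

With $R=\pi^2\sin^2(\delta/2)/\delta^2$, the two coefficients are

$$
R-1\qquad\text{and}\qquad\frac{\pi^2}R\Big(R(R-1)-2\cos^2\frac\delta2\Big).
$$

Let $f=1-\delta^2/\pi^2$. The product formula for the cosine gives $\cos(\delta/2)\le f$. The product formula for the sine shows that $\sqrt R$ is convex in $\delta^2\in[0,\pi^2]$, and its tangent at $\pi^2$ gives $\sqrt R\ge1+f/2$. Thus $R\ge2f$ and $R-1>f$, so both coefficients are positive. Together with $\Lambda''(0)=(\pi^2-\delta^2)/3$, this gives (5).

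For $\Delta\le-1$,

$$
P(u)=2\delta+\sum_{l\in\mathbb Z}\frac{\delta^2}{\sinh^2\delta(u-l)} .
$$

For $\delta>0$, both sides are elliptic with the same principal parts, and both have mean zero along a horizontal period. For $\delta=0$, this is the partial fraction expansion of $\pi^2/\sin^2\pi u$. Formulas (6), and (5) at $\delta=0$, follow.

Let $P_1(z)$ be this expression without the terms $l=0,1$. It is positive, even and convex near $0$, with $P_1(0)\le2\delta+2$. Equation (12) becomes

$$
A'=\cosh v+P_1(z)\frac{\sinh^2(\delta/2)-\sinh^2\delta z}{\delta^2}.
$$

Its constant term exceeds $1$. Its coefficient of $z^2$ is at least

$$
2\delta^2\coth^2\frac\delta2-P_1(0)\ge\max(8,2\delta^2)-2\delta-2>0 .
$$

∎
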